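# A Single Fully Commuting Grouping of Pauli Operators Gives Direct Fidelity Estimation with O(n) Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct fidelity estimation can be run by sampling groups of commuting Pauli operators, but the known worst-case guarantee for this protocol on $n$ qubits is of order $2^n$ copies. We prove that the Pauli strings can be partitioned, once and for all, into $O(n2^n)$ commuting groups so that the single-shot estimator has variance $O(n)$ for every pure target and every experimental state. The partition is constructed at random, and its groups are measured with entangling Clifford circuits. More generally, the variance is $O(n)\,\mathrm{Tr}(O^2)$ for every observable $O$. In the worst case over observables, no partition and no sampling distribution improves this by more than a constant factor. If groups may overlap, $O(n^92^n)$ fixed Clifford bases give an unbiased estimator with constant variance for all pure targets. The proof also shows that $2^n$ random stabilizer bases obey, with high probability, a min-entropy uncertainty relation that is optimal up to an additive constant.

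## 1 Introduction

A basic test of a quantum device is to compare the state $\sigma$ that it prepares with a pure target $\rho$. Direct fidelity estimation (DFE) [1, 2] estimates $\mathrm{Tr}(\rho\sigma)$ by importance sampling of Pauli operators. At fixed accuracy it uses $O(d)$ copies, where $d=2^n$.

Commuting Pauli operators can be measured together. Barberà-Rodríguez, Navarro and Zambrano [3] therefore proposed to partition them into commuting groups and to sample whole groups. With groups formed by sorted insertion [4], they observed a saving of about one third of the copies on eight qubits. The saving was about the same under qubit-wise commutativity (QWC) and full commutativity (FC), and their worst-case guarantee remained $O(d)$. This leaves open how much the best grouping can achieve, and whether it must be tailored to the target.

For local measurements, later work has refined the grouped estimator [5] and reached a sublinear power of $d$ for all targets [6]. An exponential cost is unavoidable for non-adaptive single-qubit measurements [7]. With entangling gates, Clifford classical shadows have constant variance [8]. They draw from all $2^{\Theta(n^2)}$ stabilizer bases, so each Pauli string is shared among a very large number of settings.

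The usual fixed FC partition consists of $d+1$ mutually unbiased bases (MUBs). Such 2-design measurements work well for generic targets [9], but uniform sampling of MUBs has worst-case variance $\Theta(d)$ [10]. The closest earlier protocol to ours, besides Ref. [3], is the importance sampling of MUBs by Zhang, Liu and Zhou [10]. Their variance bound is the squared stabilizer norm of the target, which can again be of order $d$. We know of no earlier subexponential guarantee for a fixed partition and all targets.

Here we determine the order of the best worst-case variance of group sampling. Over observables with $\mathrm{Tr}(O^2)=1$, it is $\Theta(n)$. It is attained, with high probability, by drawing random Clifford bases in sequence and giving each Pauli string to the first basis that diagonalizes it. This one partition serves all targets and experimental states, including those chosen after the partition is known. Hence $O(n\epsilon^{-2}\ln(1/\delta))$ copies estimate any pure-state fidelity to error $\epsilon$ with confidence $1-\delta$. For pure targets, we then remove the factor $n$ by using $d\,\mathrm{poly}(n)$ fixed overlapping groups. Classical preprocessing remains polynomial in $d$, as in Ref. [3].

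Section 2 sets up the protocol. Section 3 characterizes the cost of a grouping and proves the main theorem from three lemmas. Section 4 treats overlapping groups and uncertainty relations, and Section 5 concludes. The appendices prove the lemmas.

## 2 Preliminaries

Throughout, $n\ge2$, and $C$ denotes an absolute constant whose value may change from line to line.

### 2.1 Direct fidelity estimation with groups

Expand a Hermitian operator in the $d^2$ Pauli strings as $O=\sum_P b_PP/\sqrt d$, so that $\mathrm{Tr}(O^2)=\sum_Pb_P^2$. Fidelity estimation is the case $O=\rho$, for which $\mathrm{Tr}(O^2)=1$.

A *grouping* is a partition $\mathcal G=\{G_1,\dots,G_g\}$ of all Pauli strings into commuting sets. Put $O_k=\sum_{P\in G_k}b_PP/\sqrt d$. Given a distribution $\pi$ that is positive wherever $O_k\ne0$, one round of the protocol is as follows.

1. Draw $k$ with probability $\pi_k$.
2. Measure one copy of $\sigma$ in a common eigenbasis of $G_k$, and record the eigenvalue $\lambda$ of $O_k$.
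3. Output $X=\lambda/\pi_k$.

Then
$$
\mathbb E[X]=\mathrm{Tr}(O\sigma),\qquad \mathbb E[X^2]=\sum_{k:\,O_k\neq0}\frac{\mathrm{Tr}(\sigma O_k^2)}{\pi_k}. \tag{1}
$$
The sampling rule of Ref. [3] is
$$
\pi_k=\mathrm{Tr}(O_k^2)/\mathrm{Tr}(O^2). \tag{2}
$$
That work repeats step 2 a number of times set by the $\ell_1$ norm of the group's coefficients. We use one shot per sampled group. If $\mathbb E[X^2]\le V$, the median of $O(\ln(1/\delta))$ averages of $\lceil4V/\epsilon^2\rceil$ rounds has error at most $\epsilon$ with probability at least $1-\delta$.

We define the *cost* of a grouping by
$$
V(\mathcal G)=\sup_{\mathrm{Tr}(O^2)=1}\ \inf_\pi\ \max_\sigma\ \mathbb E[X^2].
$$
Since $\mathrm{Tr}(O\sigma)^2\le1$, using the variance in this definition would change it by at most one.

### 2.2 Stabilizer bases

A random Clifford unitary $U$ is a uniform element of the finite matrix group generated by the Hadamard, phase and CNOT gates. Its basis is $\{U^\dagger|x\rangle:x\in\mathbb F_2^n\}$. Let $L(U)$ be the set of $d$ strings with $UPU^\dagger=\pm Z^z$ for some $z\in\mathbb F_2^n$.

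Up to signs, the Clifford group is transitive on non-identity strings, and also on ordered pairs of distinct commuting non-identity strings. For such a pair $P,Q$, counting gives
$$
\Pr[P\in L(U)]=\frac1{d+1},\qquad \Pr[P,Q\in L(U)]=\frac2{(d+1)(d+2)}. \tag{3}
$$

For functions on $\mathbb F_2^n$, we write $\mathbb E_x$ for the uniform average and $\|f\|_p=(\mathbb E_x|f|^p)^{1/p}$. Fourier coefficients are $\hat f(z)=\mathbb E_x[f\chi_z]$, with $\chi_z(x)=(-1)^{z\cdot x}$. For any vector $\phi\in\mathbb C^d$, set
$$
w_{U,\phi}(x)=d\,|\langle x|U|\phi\rangle|^2,\qquad N_U(\phi)=\|w_{U,\phi}\|_4+\frac1n\|w_{U,\phi}\|_\infty .
$$
The quantity $N_U(\phi)$ measures how peaked the outcome distribution is. It is homogeneous of degree two in $\phi$.

## 3 Method

### 3.1 The cost of a grouping

For each group, define
$$
v_k(\sigma)=\max\{\mathrm{Tr}(\sigma A^2):A\in\mathrm{span}_{\mathbb R}G_k,\ \mathrm{Tr}(A^2)=1\}.
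$$
Let $H_d=1+\frac12+\dots+\frac1d$, so that $H_d\ge n\ln2$.

**Proposition 1.** *Every grouping satisfies*
$$
V(\mathcal G)=\max_\sigma\sum_kv_k(\sigma)\ \ge\ H_d .
$$
*Moreover, the rule (2) gives $\mathbb E[X^2]\le V(\mathcal G)\,\mathrm{Tr}(O^2)$ for all $O\neq0$ and all $\sigma$.*

*Proof.* Substituting (2) into (1) gives $\mathbb E[X^2]\le\mathrm{Tr}(O^2)\sum_kv_k(\sigma)$.

Conversely, let $\sigma$ maximize $S=\sum_kv_k(\sigma)$, and let $A_k$ attain $v_k=v_k(\sigma)$. The observable $O=\sum_k\sqrt{v_k/S}\,A_k$ has $\mathrm{Tr}(O^2)=1$. For every $\pi$, the Cauchy–Schwarz inequality gives
$$
\mathbb E[X^2]=\sum_k\frac{v_k^2}{S\pi_k}\ge S .
$$
This proves the formula for $V$ and the statement about (2).

For the lower bound, fix a common eigenbasis of each $G_k$, and let $q_k(x)$ be the outcome probabilities of a state $\sigma$ in it. For a basis vector $|e\rangle$, the operator
$$
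A=(d|G_k|)^{-1/2}\sum_{P\in G_k}\langle e|P|e\rangle P
$$
has $\mathrm{Tr}(A^2)=1$ and eigenvalue $\sqrt{|G_k|/d}$ on $|e\rangle$. This gives the first inequality in
$$
\frac{|G_k|}{d}\max_xq_k(x)\le v_k(\sigma)\le\max_xq_k(x). \tag{4}
$$
The second holds because the squared eigenvalues of any admissible $A$ sum to one.

For a Haar-random pure state, $q_k$ is uniform on the probability simplex, so its largest entry has mean $H_d/d$. Average the first inequality in (4) and use $\sum_k|G_k|=d^2$. ∎

Thus the rule (2) is minimax optimal for every grouping, and only the grouping remains to be chosen. Table 1 lists some values.

The elementary bounds $1/d\le v_k\le|G_k|/d$ give $g/d\le V\le d$. Under QWC, the $3^n$ strings with no identity factor lie in different groups, so $g\ge3^n$. For MUBs, a sum of one rank-one projector from each basis has norm at most $1+\sqrt d$, by the row sums of the Gram matrix. The upper bound in (4) then applies.

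| Grouping | Number of groups | Cost $V$ |
|---|---|---|
| Single strings | $d^2$ | $d$ |
| Any QWC grouping | $\ge3^n$ | $\ge(3/2)^n$ |
| Complete set of stabilizer MUBs | $d+1$ | $\le1+\sqrt d$ |
| Any grouping | $\ge d+1$ | $\ge n\ln 2$ |
| First fit (Theorem 2) | $\le3n(d+1)$ | $\le Cn$ |

*Table 1: Worst-case cost over observables with $\mathrm{Tr}(O^2)=1$.*

### 3.2 The first-fit grouping

The construction does not use the target.

1. Set $K=3n(d+1)$ and draw independent random Clifford unitaries $U_1,\dots,U_K$.
2. Let $G_k=L(U_k)\setminus\bigcup_{l<k}L(U_l)$.
3. Measure $G_k$ in the basis of $U_k$. Empty groups are ignored.

**Theorem 2.** *With probability at least $1-4/d$, the sets $G_k$ form a grouping with $V(\mathcal G)\le Cn$. On this event the rule (2) gives*
$$
\mathbb E[X^2]\le Cn\,\mathrm{Tr}(O^2)
$$
*simultaneously for all observables $O\ne0$ and all states $\sigma$. In particular, $O(n\epsilon^{-2}\ln(1/\delta))$ copies estimate the fidelity with any pure target. Together with Proposition 1, this gives*
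$$
\min_{\mathcal G}V(\mathcal G)=\Theta(n).
$$

The proof uses three lemmas. The first concerns one fixed state and one random basis. We prove it by transferring the potential argument of Jaber, Kumar and Zuckerman [11] from linear hashing to amplitudes.

**Lemma 3.** *For every unit vector $\phi$ and every $R>0$, a random Clifford unitary satisfies $\Pr[N_U(\phi)\ge R]\le C/R^2$.*

Even for a fixed state, Lemma 3 and (4) give only $\sum_kv_k=O(n^2)$ in expectation, since there are of order $nd$ groups. We must use the fact that later groups are sparse subsets of their $L(U_k)$.

The second lemma says that a function with a sparse random spectrum cannot concentrate on the peaks of a distribution. It is a variant of the $\Lambda(p)$ estimates of Bourgain [12] and Talagrand [13]. We include a proof because the elements of our sets are not selected independently.

**Lemma 4.** *Let $1\le s\le n$, and let $G\subseteq\mathbb F_2^n$ be a random set with $\Pr[T\subseteq G]\le e^{-2s|T|}$ for every set $T$. With probability at least $1-d^{-3}$,*
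$$
\mathbb E_x[wf^2]\le C\Big(e^{-s}\|w\|_\infty+\sqrt{n/s}\,\|w\|_4\Big)
$$
*for all $w\ge0$ and all real $f$ with $\|f\|_2=1$ and $\hat f$ supported in $G$.*

The third lemma passes from one state to all states at an additive cost of only $O(\ln(Kd))$. It combines sample compression [14] with chaining, in the spirit of Refs. [13, 15].

**Lemma 5.** *Let $K\ge1$, let $U_1,\dots,U_K$ be independent random Clifford unitaries, and fix numbers $c_1,\dots,c_K\ge0$. With probability at least $1-1/d$, the following holds. If $F_1,\dots,F_K$ are any seminorms on $\mathbb C^d$ such that*
$$
F_k(\phi)\le\max_x|\langle x|U_k|\phi\rangle|\quad\text{and}\quad F_k(\phi)^2\le c_kN_{U_k}(\phi)\qquad\text{for all }\phi, \tag{5}
$$
*then every unit vector $\psi$ satisfies*
$$
\sum_kF_k(\psi)^2\le C\Big(\sum_kc_k+\ln(Kd)\Big).
$$

The seminorms in Lemma 5 may depend on all of the unitaries.

*Proof of Theorem 2.* By (3), the probability that some string is left uncovered is at most $d^2e^{-3n}\le d^{-2}$. The identity belongs to $G_1$.

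Next we show that later groups satisfy the hypothesis of Lemma 4. Condition on $U_k$, and identify $L(U_k)$ with $\mathbb F_2^n$ through $U_kPU_k^\dagger=\pm Z^z$. Let $T\subseteq L(U_k)$ be a nonempty set of non-identity strings. For $l<k$, put $J=|T\cap L(U_l)|$. Equation (3) gives
$$
\mathbb E[J]=\frac{|T|}{d+1},\qquad \mathbb E[J^2]=\mathbb E[J]\Big(1+\frac{2(|T|-1)}{d+2}\Big)\le3\,\mathbb E[J].
$$
Hence $\Pr[J>0]\ge\mathbb E[J]^2/\mathbb E[J^2]\ge|T|/(3(d+1))$. The earlier unitaries are independent, so
$$
\Pr[T\subseteq G_k\mid U_k]\le e^{-2s_k|T|},\qquad s_k=\frac{k-1}{6(d+1)}\le n .
$$
For $k\ge2$ this also holds when $T$ contains the identity, because the probability is then zero. The conclusion of Lemma 4 therefore holds for every $k$ with $s_k\ge1$, except with total probability at most $Kd^{-3}\le2/d$.

Now define the seminorms
$$
F_k(\phi)=\max\{\|A\phi\|:A\in\mathrm{span}_{\mathbb R}G_k,\ \mathrm{Tr}(A^2)\le1\}.
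$$
For a unit vector $\psi$ and a nonempty group, $F_k(\psi)^2=v_k(|\psi\rangle\langle\psi|)$. The first condition in (5) follows from (4).

To check the second, take $A$ in the span with $\mathrm{Tr}(A^2)=1$, and write $U_kAU_k^\dagger=\mathrm{diag}(f)/\sqrt d$. Then $\|f\|_2=1$, the function $\hat f$ is supported in $G_k$, and
$$
\|A\phi\|^2=\frac1d\,\mathbb E_x[w_{U_k,\phi}f^2].
$$
We bound this by $\|w_{U_k,\phi}\|_\infty/d$ when $s_k<1$, and by Lemma 4 otherwise. The second condition in (5) then holds with the deterministic numbers
$$
c_k=\begin{cases}n/d,&s_k<1,\\[2pt] C\big(ne^{-s_k}+\sqrt{n/s_k}\big)/d,&s_k\ge1.\end{cases}
$$
At most $6(d+1)$ indices share a value of $\lfloor s_k\rfloor$, so
$$
\sum_kc_k\le C\Big(n+\sum_{j=1}^n\big(ne^{-j}+\sqrt{n/j}\big)\Big)\le Cn .
$$

Since $\ln(Kd)=O(n)$, Lemma 5 gives $\sum_kv_k(\sigma)\le Cn$ for all pure $\sigma$. Each $v_k$ is convex, so the bound extends to mixed states. The three failure probabilities sum to at most $4/d$, and Proposition 1 completes the proof. ∎

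Listing the sets $L(U_k)$ takes time $d^2\,\mathrm{poly}(n)$ and is done once. A new target requires only its own Pauli coefficients.

## 4 Consequences

### 4.1 Overlapping groups

If a Pauli coefficient may be split among several bases, the protocol of Section 2.1 applies to any decomposition $O=\sum_kO_k$ with $O_k$ diagonal in the $k$-th basis. Using all stabilizer bases gives variance at most $3\,\mathrm{Tr}(O^2)$ [8]. Theorem 2 thus shows that forbidding overlap costs a factor $\Theta(n)$ in the worst case over observables. Gains from overlap for particular Hamiltonians and groupings are studied in Ref. [16].

One cannot obtain constant variance from a short fixed list by using the standard shadow estimator. If $\rho=\sigma$ is a vector of one of $K$ uniformly sampled bases, that estimator takes the value $d$ with probability at least $1/K$. Its second moment is then at least $d^2/K$. We avoid this by truncating the estimator and correcting its bias exactly with Theorem 2.

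**Theorem 6.** *There is a fixed list of $O(n^9d)$ stabilizer bases with the following property. Every pure target has a decomposition $\rho=\sum_kO_k$, with $O_k$ diagonal in the $k$-th basis, and a distribution $\pi$ such that $\mathbb E[X]=\mathrm{Tr}(\rho\sigma)$ and $\mathbb E[X^2]\le C$ for all $\sigma$.*

Hence $O(\epsilon^{-2}\ln(1/\delta))$ copies suffice. Pure states span the Hermitian operators, so any such list needs at least $d+1$ bases.

*Proof.* We may assume that $n$ is large, since every grouping has cost at most $d$. Take the bases of a grouping given by Theorem 2, together with $K=n^9(d+1)$ further independent random Clifford bases.

Write $\mathbb E_*$ for the uniform average over pairs $(k,x)$ in the new bases, and $\Pi=U_k^\dagger|x\rangle\langle x|U_k$. For a unit vector $\psi$, let $w_\psi(k,x)=w_{U_k,\psi}(x)$ and $\bar w_\psi=\min(w_\psi,n)$. For $P\ne\mathbb 1$, let
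$$
\nu_P=n^{-9}\,|\{k:P\in L(U_k)\}| .
$$
With positive probability, both of the following hold:

- (a) $|\nu_P-1|\le1/n$ for every $P\ne\mathbb 1$.
- (b) For every unit vector $\psi$ and $m\in\{2,3\}$, the average $\mathbb E_*[\bar w_\psi^m]$ is within $1/n$ of its expectation over the unitaries.

By (3) and the Chernoff bound, (a) fails with probability at most $2d^2e^{-n^7/3}$.

For (b), note that $\mathbb E_x|w_\psi-w_{\psi'}|\le2\|\psi-\psi'\|$ in every basis. The average and its expectation are therefore $6n^2$-Lipschitz in $\psi$. It suffices to obtain accuracy $1/(2n)$ on a net of radius $1/(24n^3)$, which can be chosen with at most $(72n^3)^{2d}$ points. Hoeffding's inequality bounds each failure probability by $2e^{-K/(2n^8)}\le2e^{-nd/2}$, and a union bound applies.

Fix bases satisfying (a) and (b). Stabilizer states form a projective 3-design [17], so the second moment of $w_{U,\psi}(x)$ over $U$ is $2d/(d+1)$ and the third is at most $6$. Parseval's identity and (a) give
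$$
\mathbb E_*[w_\psi^2]=1+\frac1{d+1}\sum_{P\ne\mathbb 1}\nu_P\langle\psi|P|\psi\rangle^2\le\frac{2d}{d+1}+\frac1n .
$$
Combining this with (b) and the inequalities $(w-\bar w)^2\le w^2-\bar w^2\le w^3/n$, we find that every unit vector satisfies
$$
\mathbb E_*[\bar w_\psi^3]\le7,\qquad \mathbb E_*[(w_\psi-\bar w_\psi)^2]\le8/n. \tag{6}
$$

Let $\rho=|\psi\rangle\langle\psi|$ and $B=(d+1)\,\mathbb E_*[\bar w_\psi\Pi]$. Write $\rho=B+t\mathbb 1+D$ with $D$ traceless. Since $0\le\mathrm{Tr}B\le d+1$, we have $|t|\le1$.

To estimate $B+t\mathbb 1$, measure in a uniformly chosen new basis and output $\frac{d+1}d\bar w_\psi(k,x)+t$. This is unbiased. For $\sigma=|\phi\rangle\langle\phi|$, Hölder's inequality and (6) give
$$
\mathbb E_*[\bar w_\psi^2w_\phi]\le\mathbb E_*[\bar w_\psi^2\bar w_\phi]+\sqrt{\mathbb E_*[\bar w_\psi^4]\;\mathbb E_*[(w_\phi-\bar w_\phi)^2]}\le7+\sqrt{7n\cdot8/n}.
$$
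The second moment is therefore $O(1)$, and by linearity the same holds for mixed $\sigma$.

It remains to estimate $D$. The traceless part of $(d+1)\mathbb E_*[w_\psi\Pi]$ has Pauli coefficients $\nu_Pb_P$. By (a), it is within $1/n$ of the traceless part of $\rho$ in Hilbert–Schmidt norm. For traceless Hermitian $Y$ with $\mathrm{Tr}(Y^2)=1$, (a) also gives $\mathbb E_*[\mathrm{Tr}(Y\Pi)^2]\le2/(d(d+1))$. By Cauchy–Schwarz and (6),
$$
\big|(d+1)\,\mathbb E_*[(w_\psi-\bar w_\psi)\mathrm{Tr}(Y\Pi)]\big|\le C/\sqrt n .
$$
These two bounds imply $\mathrm{Tr}(D^2)\le C/n$. Theorem 2 now estimates $D$ without bias and with second moment $O(1)$. In each round, choose one of the two estimators by a fair coin and double its output. ∎

### 4.2 Uncertainty relations and steering

Equation (4) ties the cost of a grouping to the probability of guessing its measurement outcomes. For $K$ bases with outcome distributions $q_k$, define
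$$
p_{\rm guess}=\max_\sigma\frac1K\sum_{k=1}^K\max_xq_k(x).
$$
A complete set of MUBs has $p_{\rm guess}=O(d^{-1/2})$. The 3-design property gives $O(d^{-2/3})$ for the set of all stabilizer bases; see Refs. [18, 19] for uncertainty relations based on moments. Strong uncertainty relations for Haar-random bases go back to Ref. [20].

**Corollary 7.** *For $K\ge d$ independent random stabilizer bases, $p_{\rm guess}\le Cn/d$ with probability at least $1-1/d$. On this event, the average min-entropy of the outcomes is at least $n-\log_2n-O(1)$ for every state. Conversely, any family of orthonormal bases has $p_{\rm guess}\ge H_d/d$ and admits a state with average min-entropy at most $n-\log_2n+O(1)$.*

*Proof.* Apply Lemma 5 with $F_k(\phi)=\max_x|\langle x|U_k|\phi\rangle|$ and $c_k=n/d$. For $K\ge d$ we have $\ln(Kd)/K\le2\ln(d)/d$. Convexity extends the bound to mixed states, and Jensen's inequality gives the entropy bound.

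For the converse, average over a Haar-random state. Each $q_k$ is then distributed as $d$ independent exponential variables divided by their sum. Its maximum has mean $H_d/d$. The maximum is always at least $1/d$, and it is at least $\ln(d)/(4d)$ with probability $1-O(1/d)$. Its negative logarithm to base two therefore has mean at most $n-\log_2n+O(1)$. ∎

As an application, let two parties share the isotropic state $\eta|\Phi\rangle\langle\Phi|+(1-\eta)\mathbb 1/d^2$, where $|\Phi\rangle=d^{-1/2}\sum_x|x\rangle|x\rangle$. If they measure in complex-conjugate bases, their outcomes agree with probability at least $\eta$. In a local-hidden-state model, the average agreement probability is at most $p_{\rm guess}$.

Thus $d$ suitable stabilizer bases demonstrate steering whenever $\eta>Cn/d$. This is optimal up to a constant factor, because no projective measurements demonstrate steering when $\eta\le(H_d-1)/(d-1)$ [21].

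## 5 Conclusions

With one shot per group and a suitable FC partition, the sampling rule of Ref. [3] has worst-case variance of order $n$ in place of $2^n$. The partition can be fixed before the target is known. Over observables of unit Hilbert–Schmidt norm, the rule is minimax optimal and the partition is optimal up to a constant factor. For pure targets, $d\,\mathrm{poly}(n)$ fixed overlapping groups match the constant variance of the full Clifford ensemble.

These results assume ideal entangling Clifford measurements, and we have not optimized the constants. The lower bound ranges over general observables, so it does not exclude a fixed partition with constant variance for pure targets alone. It also remains open whether cost $O(n)$ can be reached by an explicit partition, or by one with $O(d)$ groups.

## Appendix A: One state in a random stabilizer basis

Here we prove Lemma 3. Let $a_U(x)=\sqrt d\,\mathrm{Re}\langle x|U|\phi\rangle$, so that $\mathbb E_x[a_U^2]\le1$. The imaginary part is treated in the same way, and $w_{U,\phi}$ is the sum of the two squares. It is therefore enough to prove $O(R^{-2})$ tails for $\|a_U^2\|_\infty/n$ and $\|a_U^2\|_4$.

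We first show that, for all $t,\theta>0$,
$$
\Pr\big[\mathbb E_x\cosh(ta_U)\ge1+\theta/2\big]\le\frac{t^4}{\ln^2(1+\theta)}. \tag{A1}
$$

For nonzero $u\in\mathbb F_2^n$, let $j$ be the first position with $u_j=1$, and set $W_u=(X^u+Z_j)/\sqrt2$. This is a Hadamard gate conjugated by CNOT gates, so it is a real Clifford unitary. On each pair $\{x,x+u\}$ with $x_j=0$, it replaces the values of a function $a$ by $(a(x)\pm a(x+u))/\sqrt2$. The addition formula for $\cosh$ gives
$$
\mathbb E_x\cosh\big(\sqrt2\,\tau\,W_ua\big)=\mathbb E_x\big[\cosh(\tau a(x))\cosh(\tau a(x+u))\big]. \tag{A2}
$$

Fix an integer $m$. Set $a_0=a_U$ and $a_{i+1}=W_{u_i}a_i$, with independent uniform nonzero vectors $u_i$. By invariance of the uniform measure, $a_m$ has the same law as $a_U$. Put
$$
h_i=\cosh\big(2^{(i-m)/2}t\,a_i\big)-1\ge0,\qquad y_i=\mathbb E_x[h_i].
$$
By (A2),
$$
y_{i+1}=2y_i+\xi_i,\qquad \xi_i=\mathbb E_x[h_i(x)h_i(x+u_i)]\ge0 .
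$$
The average of this correlation over all shifts is $y_i^2$, and its value at the zero shift is at least $y_i^2$. Conditionally on the past, we therefore have $\mathbb E[\xi_i]\le y_i^2$.

This is the recursion of Ref. [11], whose quadratic tail bound we rederive with a supermartingale. Define $\theta_m=\theta$ and $1+\theta_{i+1}=(1+\theta_i)^2$, with all $\theta_i>0$. With $\beta_i=y_i/\theta_i$ and $\kappa=\theta_i/(2+\theta_i)$,
$$
\beta_{i+1}=(1-\kappa)\beta_i+\kappa\,\xi_i/\theta_i^2 .
$$
The function $\Gamma(\beta)=\min(1,4\beta^2)$ is $4$-Lipschitz. If $\beta_i\le1/2$, the conditional expectation of $\Gamma(\beta_{i+1})$ is at most
$$
4(1-\kappa)^2\beta_i^2+4\kappa\beta_i^2\le\Gamma(\beta_i).
$$
If $\beta_i>1/2$, it is at most $1=\Gamma(\beta_i)$. So $\Gamma(\beta_i)$ is a supermartingale. Since $\theta_0\ge2^{-m}\ln(1+\theta)$,
$$
\Pr[y_m\ge\theta/2]\le\mathbb E[\Gamma(\beta_0)]\le\frac{4\,\mathbb E[(2^my_0)^2]}{\ln^2(1+\theta)} .
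$$
The left side is the probability in (A1), whatever the value of $m$. For each of the finitely many $U$, we have $2^my_0\to t^2\mathbb E_x[a_U^2]/2\le t^2/2$ as $m\to\infty$. This proves (A1).

Suppose $\|a_U^2\|_\infty\ge Rn$, and take $t=2\sqrt{n/R}$. Then $\mathbb E_x\cosh(ta_U)\ge e^{2n}/(2d)\ge1+e^n/2$. With $\theta=e^n$, (A1) bounds the probability of this event by $16/R^2$.

Suppose $\|a_U^2\|_4\ge R$, and take $t^8=8!/R^4$. The eighth-order term of $\cosh$ gives $\mathbb E_x\cosh(ta_U)\ge2$. With $\theta=2$, (A1) bounds the probability by $\sqrt{8!}/R^2$. ∎

## Appendix B: Sparse groups

Here we prove Lemma 4. We first show that, with probability at least $1-d^{-3}$, every real function $h$ satisfies
$$
\sum_{z\in G}\hat h(z)^2\le C\Big(e^{-s}\|h\|_2^2+\frac ns\|h\|_{4/3}^2\Big). \tag{B1}
$$
Normalize $\|h\|_{4/3}=1$, so that $|\hat h(z)|\le1$ for all $z$.

**Short descriptions of the large coefficients.** For a real function $\zeta$, let $\Psi(\zeta)=\frac12\|\zeta\|_4^2$. Its gradient is $\zeta^\sharp=\zeta^3/\|\zeta\|_4^2$, with $0^\sharp=0$. At $\zeta\ne0$, the second derivative of $\Psi$ in a direction $\Delta$ is at most $3\,\mathbb E_x[\zeta^2\Delta^2]/\|\zeta\|_4^2\le3\|\Delta\|_4^2$. As $\Psi$ is continuously differentiable,
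$$
\Psi(\zeta+\Delta)\le\Psi(\zeta)+\mathbb E_x[\zeta^\sharp\Delta]+\tfrac32\|\Delta\|_4^2. \tag{B2}
$$

Start from $\zeta=0$ and run stages $i=1,\dots,n$ with thresholds $\gamma_i=2^{-i}$. In stage $i$, while some $z$ satisfies $|\hat h(z)-\widehat{\zeta^\sharp}(z)|>\gamma_i$, add $\pm\gamma_i\chi_z/3$ to $\zeta$, using the sign of this difference.

By (B2), each step lowers $\Psi(\zeta)-\mathbb E_x[h\zeta]$ by at least $\gamma_i^2/6$. This quantity starts at zero and is at least $-1/2$ by Hölder's inequality. Let $r_i$ be the total number of steps by the end of stage $i$, with $r_0=0$. Then $\sum_i(r_i-r_{i-1})\gamma_i^2\le3$, and summing a geometric series gives
$$
\sum_ir_i\gamma_i^2\le4. \tag{B3}
$$

At the end of stage $i$, put $T_i=\{z:|\widehat{\zeta^\sharp}(z)|\ge2\gamma_i\}$. The stopping rule gives
$$
\{z:|\hat h(z)|\ge3\gamma_i\}\subseteq T_i\subseteq\{z:|\hat h(z)|\ge\gamma_i\}.
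$$
Consequently,
$$
\hat h(z)^2\le9\gamma_n^2+36\sum_i\gamma_i^2\,\mathbf 1[z\in T_i],\qquad \sum_i\gamma_i^2|T_i|\le\tfrac43\|h\|_2^2. \tag{B4}
$$
The set $T_i$ is determined by $i$ and a word of length $r_i$. Each letter records a stage, a character and a sign, so the alphabet has size $M=2nd$. The empty word gives the empty set.

**A union bound over descriptions.** For a fixed set $T$, the hypothesis gives
$$
\mathbb E\big[e^{s|T\cap G|}\big]=\sum_{S\subseteq T}(e^s-1)^{|S|}\Pr[S\subseteq G]\le\exp\big(e^{-s}|T|\big).
$$
If $T$ is described by a word of length $r\ge1$, Markov's inequality shows that
$$
s\,|T\cap G|\le e^{-s}|T|+5r\ln M \tag{B5}
$$
fails with probability at most $M^{-5r}$. Summed over stages and words, the failure probability is at most $n\sum_{r\ge1}M^{-4r}\le d^{-3}$.

When (B5) holds for all descriptions, (B3) and (B4) give, for every normalized $h$,
$$
\sum_{z\in G}\hat h(z)^2\le\frac9d+\frac{36}s\Big(\frac43e^{-s}\|h\|_2^2+20\ln M\Big).
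$$
Since $1\le s\le n$, this proves (B1).

**The weighted estimate.** Take $f$ and $w\ne0$ as in the lemma. Set
$$
\tau=\sqrt{n/s}\,\|w\|_4,\qquad w'=\max(w-\tau,0),\qquad h=w'f,\qquad Q=\mathbb E_x[w'f^2].
$$
We have $Q=\mathbb E_x[hf]$, and $\hat f$ is a unit vector supported in $G$. Hence $Q^2\le\sum_{z\in G}\hat h(z)^2$. Hölder's inequality gives $\|h\|_2^2\le\|w'\|_\infty Q$ and $\|h\|_{4/3}^2\le\|w'\|_2\,Q$. By (B1),
$$
Q\le C\Big(e^{-s}\|w\|_\infty+\frac ns\|w'\|_2\Big).
$$
Finally, $w'\le w^2/\tau$ implies $\|w'\|_2\le\|w\|_4^2/\tau$. The lemma follows from $\mathbb E_x[wf^2]\le\tau+Q$. ∎

## Appendix C: Uniformity over all states

Here we prove Lemma 5. Let $\gamma_i=2^{-i}$ for $i=1,\dots,I$, where $I$ is the least positive integer with $4^I\ge K$.

**Short descriptions of a state.** Given the unitaries and a unit vector $\psi$, start from $\phi=0$ and run stages $i=1,\dots,I$. In stage $i$, repeat the following step as long as some $|e\rangle=U_k^\dagger|x\rangle$ satisfies $|\langle e|\psi-\phi\rangle|>\gamma_i$. Choose a fourth root of unity $\omega$ with $\mathrm{Re}\langle\omega e|\psi-\phi\rangle\ge\gamma_i/\sqrt2$, and add $\gamma_i\omega|e\rangle/\sqrt2$ to $\phi$.

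Each step lowers $\|\psi-\phi\|^2$ by at least $\gamma_i^2/2$. Let $\phi_i$ be the vector at the end of stage $i$, and let $r_i$ be the total number of steps so far, with $r_0=0$. All stages draw on the same initial squared norm, so $\sum_i(r_i-r_{i-1})\gamma_i^2\le2$. Therefore
$$
\|\phi_i\|\le2,\qquad \max_{k,x}|\langle x|U_k|\psi-\phi_i\rangle|\le\gamma_i,\qquad \sum_ir_i\gamma_i^2\le3. \tag{C1}
$$
The vector $\phi_i$ is specified by a word of $r_i$ letters. Each letter records a stage, an index $k$, an outcome $x$ and a phase $\omega$, so the alphabet has size $M=4IKd$.

**A union bound over descriptions.** Fix a word of length $r\ge1$ and a stage $i$. The word defines a random vector $\phi$ that depends only on the at most $r$ unitaries named in it. Let $J$ count the indices $k$ not named in the word for which $c_kN_{U_k}(\phi)\ge\gamma_i^2$. If $\|\phi\|>2$, set $J=0$.

Conditionally on the named unitaries, $J$ is a sum of independent indicators. By Lemma 3 and homogeneity, its mean is at most
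$$
\mu_i=\sum_k\min\big(1,\,Cc_k^2/\gamma_i^4\big).
$$
Hence $\mathbb E[2^J]\le e^{\mu_i}$, and
$$
J\le2\mu_i+3r\log_2M \tag{C2}
$$
fails with probability at most $M^{-3r}$. Summed over words and stages, the failure probability is at most $I\sum_{r\ge1}M^{-2r}\le1/d$. For the empty word, $\phi=0$ and $J=0$. The event that (C2) always holds makes no reference to $\psi$ or to the seminorms.

**Summing the scales.** Assume this event, and take seminorms satisfying (5). Suppose $F_k(\psi)\ge2\gamma_i$. The triangle inequality, (C1) and the first condition in (5) give $F_k(\phi_i)\ge\gamma_i$. The second condition then gives $c_kN_{U_k}(\phi_i)\ge\gamma_i^2$. Adding the at most $r_i$ named indices to (C2), we obtain
$$
|\{k:F_k(\psi)\ge2\gamma_i\}|\le2\mu_i+4r_i\log_2M .
$$
Since $F_k(\psi)\le1$,
$$
F_k(\psi)^2\le4\gamma_I^2+16\sum_i\gamma_i^2\,\mathbf 1[F_k(\psi)\ge2\gamma_i].
$$
Summing over $k$ and using (C1) yields
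$$
\sum_kF_k(\psi)^2\le4+32\sum_i\gamma_i^2\mu_i+192\log_2M .
$$
For each $k$, splitting the sum at $\gamma_i^2=c_k$ into two geometric series gives
$$
\sum_i\min\big(\gamma_i^2,\,Cc_k^2/\gamma_i^2\big)=O(c_k).
$$
Thus $\sum_i\gamma_i^2\mu_i=O(\sum_kc_k)$. Since $\log_2M=O(\ln(Kd))$, the lemma follows. ∎
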